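# A Short Convergence Proof for Learning in Stochastic Stackelberg Games

Claude

*Autonomous unpublished manuscript*

*Abstract*— **We give an elementary proof of the theorem of Das, Nortmann, Ratliff, Gupta and Mylvaganam that two time scale Stackelberg policy gradient converges in general-sum stochastic games. One identity describes the best response of the follower, and one lemma on limit points, applied to three functions, handles both time scales. The argument uses neither the ODE method nor a convergence theorem for policy gradient, and it requires no Lipschitz estimates.**

## I. Introduction

In a stochastic Stackelberg game, a leader commits to a policy, a follower responds, and their joint actions drive a Markov state. A natural way to learn in such a game is for the follower to take fast gradient steps while the leader takes slow steps that anticipate the response. This algorithm was introduced in [16]. Das et al. [7] showed, under five assumptions, that with an entropy regularized follower it converges to a stationary point of the leader's objective together with the corresponding best response.

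The proof in [7] rests on several substantial results. Uniqueness of the follower's optimal policy is taken from [10], and global convergence of softmax policy gradient from [13]. The two updates are then separated by the two time scale theory of [4], [5], which compares interpolated iterates with solutions of differential equations. Finally, the limit is identified through the theorem that limit sets are internally chain transitive [1], [5].

We know of no other proof of this theorem, although related algorithms have been analyzed with coupled Lyapunov inequalities. For instance, [11] treats bilevel problems with a strongly convex lower level, [17] treats Stackelberg mean field games through a Polyak–Łojasiewicz inequality, and [15] combines Lyapunov functions for the fast and slow systems in a martingale argument. These analyses give rates, but they have to weigh the error of the fast variable quantitatively against the progress of the slow one.

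In this paper, we prove the full theorem of [7] from calculus, compactness, and the contraction and implicit function theorems. The main tool says that any value taken by a smooth function on the limit set of the iterates is also taken at a limit point where the drift does not increase that function. We apply it three times. The follower's optimality gap shows that the follower tracks its best response. The leader's objective is then seen to be constant on the limit set. The same objective plus a squared distance shows that the limit set is a single stationary point.

The ingredients have precedents. The band crossing argument in Lemma 1 is a discrete form of the classical non-escape argument; see [14], [9] and [2, Proposition 6.4]. A close modern treatment is [8, Section 3.3], which passes through limits of interpolated trajectories. Adding a squared distance to make an extremum strict is a standard device for viscosity solutions [6], and the follower's optimality gap also serves as a Lyapunov term in [17]. Proposition 1 is known, and our proof uses the performance difference identity and mixture step of [12] in regularized form, as in [13] and [3]. Our contribution is to state the non-escape argument for an arbitrary test function, so that it replaces all of the dynamical systems theory in the proof.

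Sections II and III recall the game and the algorithm. Section IV treats the best response, and Section V proves convergence. The appendix, which the proof does not use, comments on two of the assumptions.

## II. Problem Formulation

*a) Game definition:* The game has a finite state set $S$, finite action sets $A_1$ for the leader and $A_2$ for the follower, transition probabilities $\mathbb P(s'|s,a_1,a_2)$, rewards $R_i(s,a_1,a_2)\in[0,1]$, and a discount factor $\gamma\in[0,1)$.

*b) Policies and value functions:* Player $i$ uses a Markov stationary policy $\pi_i(a_i|s)$. Fix $\lambda>0$ and a distribution $\mu$ on $S$ with full support. With $s^0\sim\mu$, let

$$V_1=\mathbb E\sum_{\tau\ge0}\gamma^\tau R_1(s^\tau,a_1^\tau,a_2^\tau),$$

$$V_2^\lambda=\mathbb E\sum_{\tau\ge0}\gamma^\tau\big[R_2(s^\tau,a_1^\tau,a_2^\tau)-\lambda\log\pi_2(a_2^\tau|s^\tau)\big].$$

Here $\mu$ is the distribution under which the algorithm of [7] evaluates its gradients, and hence the one to which stationarity refers.

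*c) Stackelberg equilibrium:* A best response to $\pi_1$ is a maximizer of $V_2^\lambda(\pi_1,\cdot)$. The leader seeks to maximize $V_1$ given that the follower plays a best response. As in [7], the goal is convergence to a stationary point of this problem.

## III. Learning Algorithm

*a) Parameterization of the policies:* Both players use softmax policies, $\pi_i(a|s)\propto e^{\theta_i(s,a)}$. Adding a constant to $\theta_i(s,\cdot)$ leaves the policy unchanged. Following [7, Remark 2], we remove this redundancy for the follower by holding one entry of $\theta_2(s,\cdot)$ fixed in each state.

Write $x$ and $y$ for the vectors of free parameters of the leader and the follower. The map $y\mapsto\pi_2$ is a smooth bijection onto the policies with positive entries. Its inverse is smooth, since differences of parameters are logarithms of ratios of probabilities. About the map $x\mapsto\pi_1$ we use only that it is smooth.

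Each value function has the form $\mu^\top(I-\gamma P)^{-1}r$, where the stochastic matrix $P$ and the vector $r$ depend smoothly on $(x,y)$. Thus $V_1(x,y)$ and $V_2^\lambda(x,y)$ are $C^\infty$.

*b) The gradient ascent algorithm:* Wherever $\nabla^2_{yy}V_2^\lambda$ is invertible, set

$$G=\nabla_xV_1-\nabla^2_{xy}V_2^\lambda\,\big[\nabla^2_{yy}V_2^\lambda\big]^{-1}\nabla_yV_1. \tag{1}$$

The Stackelberg policy gradient algorithm is

$$x_{t+1}=x_t+\alpha_t\,G(x_t,y_t), \tag{2}$$

$$y_{t+1}=y_t+\beta_t\,\nabla_yV_2^\lambda(x_t,y_t). \tag{3}$$

We number the assumptions as in [7].

**Assumption 1:** The step sizes are positive, $\sum_t\alpha_t=\sum_t\beta_t=\infty$, $\sum_t(\alpha_t^2+\beta_t^2)<\infty$, and $\alpha_t/\beta_t\to0$.

## IV. Properties of the Best Response and the Leader's Objective

We first show that the follower's problem has exactly one stationary point.

**Proposition 1:** For each $x$, the follower has a unique best response, and this policy has positive entries. Its parameter $B(x)$ is the only solution $y$ of $\nabla_yV_2^\lambda(x,y)=0$.

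*Proof:* Fix $x$. Average $R_2$ and $\mathbb P$ over the leader's action to obtain $r(s,a)$ and $P(s'|s,a)$ for $a\in A_2$. For $v\in\mathbb R^S$, define

$$Q_v(s,a)=r(s,a)+\gamma\sum_{s'}P(s'|s,a)v(s'),$$

$$(Tv)(s)=\lambda\log\sum_a e^{Q_v(s,a)/\lambda},\qquad \sigma_v(a|s)=e^{[Q_v(s,a)-(Tv)(s)]/\lambda}.$$

Then $\sigma_v$ is a policy with positive entries. The map $T$ is monotone and satisfies $T(v+c\mathbf 1)=Tv+\gamma c\mathbf 1$. It is therefore a $\gamma$-contraction in the supremum norm and has a unique fixed point $v^\star$.

For a follower policy $\pi$, let $P_\pi$ be the state transition matrix and, with $0\log0=0$, put

$$r_\pi(s)=\sum_a\pi(a|s)\big[r(s,a)-\lambda\log\pi(a|s)\big],\qquad d_\pi^\top=\mu^\top(I-\gamma P_\pi)^{-1}.$$

The follower's value is $J(\pi)=d_\pi^\top r_\pi$, and the geometric series shows that $d_\pi\ge\mu>0$ entrywise. Let $\mathrm{KL}(\pi\|\sigma)\in\mathbb R^S$ be the vector of relative entropies $\sum_a\pi(a|s)\log[\pi(a|s)/\sigma(a|s)]$. Its entries are nonnegative and convex in $\pi$, and they all vanish exactly when $\pi=\sigma$.

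Since $Q_v(s,a)=(Tv)(s)+\lambda\log\sigma_v(a|s)$, we have

$$r_\pi-(I-\gamma P_\pi)v=Tv-v-\lambda\,\mathrm{KL}(\pi\|\sigma_v). \tag{4}$$

Multiplying by $d_\pi^\top$ gives, for every $\pi$ and $v$,

$$J(\pi)=\mu^\top v+d_\pi^\top\big[Tv-v-\lambda\,\mathrm{KL}(\pi\|\sigma_v)\big]. \tag{5}$$

Taking $v=v^\star$ shows that $\sigma_{v^\star}$ is the unique maximizer of $J$. In particular, the gradient vanishes at its parameter $B(x)$.

Conversely, suppose that $\nabla_yV_2^\lambda(x,y)=0$, and let $\pi$ be the policy with parameter $y$. Take $v=(I-\gamma P_\pi)^{-1}r_\pi$ and $k=\mathrm{KL}(\pi\|\sigma_v)$. Then $J(\pi)=\mu^\top v$, and $Tv-v=\lambda k$ by (4). For $\pi^\varepsilon=(1-\varepsilon)\pi+\varepsilon\sigma_v$ with $0\le\varepsilon\le1$, convexity gives $\mathrm{KL}(\pi^\varepsilon\|\sigma_v)\le(1-\varepsilon)k$. Hence (5) yields

$$J(\pi^\varepsilon)-J(\pi)\ge\varepsilon\lambda\,d_{\pi^\varepsilon}^\top k\ge\varepsilon\lambda\,\mu^\top k.$$

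The left side is $o(\varepsilon)$, because the parameter of $\pi^\varepsilon$ is a smooth curve starting at the stationary point $y$. So $k=0$, which gives both $\pi=\sigma_v$ and $Tv=v$. Thus $v=v^\star$ and $y=B(x)$. ∎

The leader's objective is $F(x)=V_1(x,B(x))$.

**Assumption 2:** The matrix $\nabla^2_{yy}V_2^\lambda(x,B(x))$ is invertible for every $x$.

**Proposition 2:** Under Assumption 2, $B$ and $F$ are $C^\infty$. Moreover, $G$ is continuous near each point $(x,B(x))$, and $G(x,B(x))=\nabla F(x)$.

*Proof:* Near any given $x$, the implicit function theorem provides a smooth solution $y$ of $\nabla_yV_2^\lambda(x,y)=0$. By Proposition 1, this solution is $B$. Differentiating the equation shows that the Jacobian of $B$ is $-[\nabla^2_{yy}V_2^\lambda]^{-1}\nabla^2_{yx}V_2^\lambda$, and the chain rule gives $\nabla F(x)=G(x,B(x))$. Continuity of $G$ follows from (1), since invertibility is an open condition. ∎

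The remaining assumptions concern the iterates and their possible limits.

**Assumption 3:** The matrices $\nabla^2_{xy}V_2^\lambda\,[\nabla^2_{yy}V_2^\lambda]^{-1}$ are defined and uniformly bounded at the iterates $(x_t,y_t)$.

**Assumption 4:** The sequence $(x_t,y_t)$ is bounded.

**Assumption 5:** Every internally chain transitive invariant set of $\dot x=\nabla F(x)$ is an isolated equilibrium.

*Remark 1:* Assumption 3 is weaker than its counterpart in [7], which asks for the bound at every $(x,y)$; see the appendix. An equilibrium is by itself an internally chain transitive invariant set, so Assumption 5 implies that *every stationary point of $F$ is isolated*. We use only this consequence.

## V. Convergence of the Algorithm

The limit set of a bounded sequence is the set of its subsequential limits, which is nonempty and compact. The following lemma serves for both time scales. A single point counts as an interval.

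**Lemma 1:** Let $(z_t)$ be a bounded sequence in $\mathbb R^n$ with limit set $L$. Suppose that

$$z_{t+1}=z_t+\eta_t\big(u(z_t)+o(1)\big),$$

where $u:\mathbb R^n\to\mathbb R^n$ is continuous, $\eta_t>0$, $\eta_t\to0$ and $\sum_t\eta_t=\infty$. Then, for every $C^1$ function $\phi:\mathbb R^n\to\mathbb R$:

1) $\phi(L)$ is an interval;
2) each $c\in\phi(L)$ equals $\phi(p)$ for some $p\in L$ with $\langle\nabla\phi(p),u(p)\rangle\le0$.

*Proof:* Put $w_t=\phi(z_t)$ and $D=\langle\nabla\phi,u\rangle$. By boundedness of $(z_t)$, the limit set of $(w_t)$ is $\phi(L)$. Since $\nabla\phi$ is uniformly continuous on bounded sets, the mean value theorem gives

$$w_{t+1}-w_t=\eta_t\big(D(z_t)+o(1)\big)\longrightarrow0. \tag{6}$$

If $c$ lies strictly between two limit points of $(w_t)$, then $w_t\le c<w_{t+1}$ infinitely often, and $w_t\to c$ along those times. This proves 1).

Suppose that 2) fails for some $c\in\phi(L)$. Then there is $\varepsilon>0$ such that, for all large $t$, we have $D(z_t)\ge2\varepsilon$ whenever $w_t$ lies in the band $[c-2\varepsilon,c+2\varepsilon]$. Indeed, otherwise a subsequence of $(z_t)$ would converge to a point $p$ with $\phi(p)=c$ and $D(p)\le0$.

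By (6), from some time on, every step of $w_t$ has size at most $\varepsilon$, and every step that starts in the band goes up by at least $\varepsilon\eta_t$. The sequence visits the band after that time, since $c$ is a limit point. It then leaves through the top, since $\sum_t\eta_t=\infty$. Afterwards it stays above $c+\varepsilon$: a step from $(c+\varepsilon,c+2\varepsilon]$ goes up, and a step from above $c+2\varepsilon$ loses at most $\varepsilon$. So $c$ is not a limit point of $(w_t)$, a contradiction. ∎

We can now prove [7, Theorem 1].

**Theorem 1:** Under Assumptions 1–5, the iterates (2), (3) converge to a point $(x^\star,B(x^\star))$ with $\nabla F(x^\star)=0$.

*Proof:* *Step 1: The follower tracks its best response.* By Assumptions 3 and 4, $G(x_t,y_t)$ is bounded. Since $\alpha_t/\beta_t\to0$, Lemma 1 applies to $z_t=(x_t,y_t)$ with $\eta_t=\beta_t$ and $u=(0,\nabla_yV_2^\lambda)$. Take

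$$\phi(x,y)=V_2^\lambda(x,y)-V_2^\lambda(x,B(x)),\qquad\text{so that}\qquad\langle\nabla\phi,u\rangle=\|\nabla_yV_2^\lambda\|^2.$$

Every value of $\phi$ on the limit set is then taken at a point where $\nabla_yV_2^\lambda=0$. By Proposition 1, the conditions $\nabla_yV_2^\lambda=0$, $\phi=0$ and $y=B(x)$ are equivalent. Hence $\phi$ vanishes on the whole limit set, and every limit point of $(x_t,y_t)$ has the form $(x,B(x))$.

*Step 2: The leader's objective is constant on the limit set.* By Step 1 and Proposition 2, $G(x_t,y_t)-\nabla F(x_t)$ tends to zero along every convergent subsequence of $(x_t,y_t)$. By boundedness it does so along the whole sequence, and therefore

$$x_{t+1}=x_t+\alpha_t\big(\nabla F(x_t)+o(1)\big).$$

Thus Lemma 1 applies to $(x_t)$ with $\eta_t=\alpha_t$ and $u=\nabla F$. Let $L$ be the limit set of $(x_t)$, and let $C=\{p\in L:\nabla F(p)=0\}$. The set $C$ is compact and its points are isolated by Assumption 5, so it is finite. With $\phi=F$, the lemma says that $F(L)$ is an interval contained in the finite set $F(C)$. So $F$ is constant on $L$.

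*Step 3: The limit set is one stationary point.* Fix any $q\in L$ and take

$$\phi(x)=F(x)+\|x-q\|^2.$$

By Step 2, $q$ is the only point of $L$ at which $\phi$ takes the value $\phi(q)$. Lemma 1 therefore gives

$$0\ge\langle\nabla\phi(q),\nabla F(q)\rangle=\|\nabla F(q)\|^2.$$

As $q$ was arbitrary, $L=C$ is finite. The interval $\phi(L)$ is then the single point $\phi(q)$, which forces $L=\{q\}$. Hence $x_t\to q$ with $\nabla F(q)=0$, and $y_t\to B(q)$ by Step 1. ∎

*Remark 2:* Square summability of the step sizes was used only to ensure that they tend to zero.

*Remark 3:* If the leader keeps all of its softmax parameters, stationary points can be isolated only modulo the shifts of Section III. The theorem covers this reading too. Both value functions are invariant under these shifts, so $G$ is orthogonal to them by (1). The iterates $x_t$ thus stay in a fixed affine subspace orthogonal to the shifts, and we may take $x$ to be orthonormal coordinates on that subspace.

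## Appendix I
## The Hessian of the Follower's Value Function

*a) Assumption 2 always holds:* Take $v=v^\star$ in (5). Each relative entropy vanishes at $y=B(x)$ together with its gradient, so derivatives of $d_\pi$ do not contribute to the Hessian there. For a direction $\xi$, extended by zero on the fixed entries of $\theta_2$, we obtain

$$\xi^\top\nabla^2_{yy}V_2^\lambda(x,B(x))\,\xi=-\lambda\sum_s d_{\sigma_{v^\star}}(s)\operatorname{Var}_{a\sim\sigma_{v^\star}(\cdot|s)}\big[\xi(s,a)\big].$$

This is negative unless every $\xi(s,\cdot)$ is constant, which forces $\xi=0$.

*b) Assumption 3 should be imposed along the iterates:* Let $|A_2|\ge2$ and fix $x$. If $\nabla^2_{yy}V_2^\lambda(x,y)$ were invertible for every $y$, then by a) and continuity it would be negative definite for every $y$. The bounded function $V_2^\lambda(x,\cdot)$ would be strictly concave on a whole Euclidean space, which is impossible. The global bound in [7] can therefore only be meant at points where the inverse exists. That reading implies our Assumption 3 for every well-defined run of the algorithm.

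## References

[1] Michel Benaïm. A dynamical system approach to stochastic approximations. *SIAM Journal on Control and Optimization*, 34(2):437–472, 1996.

[2] Michel Benaïm. Dynamics of stochastic approximation algorithms. In *Séminaire de Probabilités XXXIII*, pages 1–68. Springer, 1999.

[3] Jalaj Bhandari and Daniel Russo. Global optimality guarantees for policy gradient methods. *arXiv:1906.01786*, 2019.

[4] Vivek S. Borkar. Stochastic approximation with two time scales. *Systems & Control Letters*, 29(5):291–294, 1997.

[5] Vivek S. Borkar. *Stochastic Approximation: A Dynamical Systems Viewpoint*. Springer, 2009.

[6] Michael G. Crandall, Hitoshi Ishii, and Pierre-Louis Lions. User's guide to viscosity solutions of second order partial differential equations. *Bulletin of the American Mathematical Society*, 27(1):1–67, 1992.

[7] Pranoy Das, Benita Nortmann, Lillian J. Ratliff, Vijay Gupta, and Thulasi Mylvaganam. Learning in stochastic Stackelberg games. In *American Control Conference*, 2024.

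[8] Damek Davis, Dmitriy Drusvyatskiy, Sham Kakade, and Jason D. Lee. Stochastic subgradient method converges on tame functions. *Foundations of Computational Mathematics*, 20:119–154, 2020. arXiv:1804.07795.

[9] Bernard Delyon. General results on the convergence of stochastic algorithms. *IEEE Transactions on Automatic Control*, 41(9):1245–1255, 1996.

[10] Matthieu Geist, Bruno Scherrer, and Olivier Pietquin. A theory of regularized Markov decision processes. In *International Conference on Machine Learning*, pages 2160–2169, 2019.

[11] Mingyi Hong, Hoi-To Wai, Zhaoran Wang, and Zhuoran Yang. A two-timescale framework for bilevel optimization: Complexity analysis and application to actor-critic. *arXiv:2007.05170*, 2020.

[12] Sham Kakade and John Langford. Approximately optimal approximate reinforcement learning. In *International Conference on Machine Learning*, pages 267–274, 2002.

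[13] Jincheng Mei, Chenjun Xiao, Csaba Szepesvári, and Dale Schuurmans. On the global convergence rates of softmax policy gradient methods. In *International Conference on Machine Learning*, pages 6820–6829, 2020.

[14] E. A. Nurminskii. Convergence conditions for nonlinear programming algorithms. *Cybernetics*, 8(6):959–962, 1972.

[15] Mathukumalli Vidyasagar. Convergence of two time-scale stochastic approximation: A martingale approach. *arXiv:2603.14481*, 2026.

[16] Quoc-Liem Vu, Zane Alumbaugh, Ryan Ching, Quanchen Ding, Arnav Mahajan, Benjamin Chasnov, Sam Burden, and Lillian J. Ratliff. Stackelberg policy gradient: Evaluating the performance of leaders and followers. In *ICLR Workshop on Gamification and Multiagent Solutions*, 2022.

[17] Sihan Zeng, Benjamin Patrick Evans, Sujay Bhatt, Leo Ardon, Sumitra Ganesh, and Alec Koppel. Learning in Stackelberg mean field games: A non-asymptotic analysis. In *Advances in Neural Information Processing Systems*, 2025. arXiv:2509.15392.
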